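# Nonsingular relative generalized Jacobians in symmetric inverse eigenvalue problems with multiple eigenvalues: a classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several convergence theorems for the real symmetric inverse eigenvalue problem with $n$ parameters and $n$ prescribed eigenvalues assume that all relative generalized Jacobians at a solution are nonsingular. We determine which affine, or real analytic, problems satisfy this assumption. At a solution that is a limit of points with simple spectrum, it holds if and only if a local analytic orthogonal similarity splits the family into scalar blocks and $3\times3$ arrowhead blocks of one explicit type, with the diagonal entries forming local coordinates. The eigenvalues of these arrowhead blocks have no differentiable labelling. Under the assumption, a solution with multiplicities $t_1,\dots,t_p$ and $k$ arrowhead blocks splits into exactly $t_1!\cdots t_p!/3^k$ solutions for every nearby simple spectrum. For the Toeplitz problem, the assumption fails whenever some multiplicity exceeds two.

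**Keywords:** inverse eigenvalue problems; multiple eigenvalues; relative generalized Jacobian; analytic block diagonalization; arrowhead matrices

**Mathematics Subject Classification:** 15A18, 47A55, 65F18

## 1. Introduction

Given real symmetric matrices $A_0,\dots,A_n$ of order $n$, consider the family

$$A(c)=A_0+\sum_{i=1}^n c_iA_i,\qquad c\in\mathbb R^n, \tag{1.1}$$

and let $\lambda(c)$ be the vector of its eigenvalues in increasing order. For a prescribed ordered vector $\lambda^*$, the inverse eigenvalue problem (IEP) asks for a solution $c^*$ of

$$f(c):=\lambda(c)-\lambda^*=0. \tag{1.2}$$

Its theory and applications are surveyed in [1].

If $\lambda^*$ has repeated entries, $f$ need not be differentiable at $c^*$. Friedland, Nocedal and Overton [2] pointed out that the problem is then overdetermined in general; see also Shapiro [3]. Sun and Sun [4] kept the square system (1.2) and introduced the relative generalized Jacobian $\partial_{Q|S}f$, where $S$ is the set of parameters with simple spectrum. They proved quadratic convergence of Newton's method under the condition

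$$c^*\in\operatorname{cl}S\quad\text{and every }J\in\partial_{Q|S}f(c^*)\text{ is nonsingular.} \tag{N}$$

Shen, Li and Jin used (N) to analyze an inexact Cayley transform method [5] and an Ulm-like method [6]. It is also the hypothesis of the cubic convergence theorem of Ma, Li and Zhang [7]. Other methods for multiple eigenvalues appear in [8, 9].

In [7], condition (N) replaces the stronger requirement that every choice of eigenvectors give a nonsingular Jacobian. The method is then tested on Toeplitz matrices with a double eigenvalue and on a problem with a triple eigenvalue. This raises a question that does not seem to have been studied: *which families satisfy (N) at a multiple eigenvalue?* The obvious examples are those whose eigenvalues can be relabelled to form an analytic coordinate system, so that the nonsmoothness of $f$ comes only from sorting.

In this paper we show that there is exactly one other possibility, a block of the form

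$$T(m,u,v;\alpha,\beta)=\begin{bmatrix}m+u&\alpha v&\beta v\\ \alpha v&m+v&0\\ \beta v&0&m-v\end{bmatrix} \tag{1.3}$$

subject to

$$9(\alpha^2-\beta^2)^2<8(\alpha^2+\beta^2+1)(\alpha^2+\beta^2-2). \tag{1.4}$$

For all $n$ and all multiplicities, (N) holds if and only if $A$ splits analytically near $c^*$ into scalar blocks and such blocks, with the diagonal entries forming coordinates (Theorem 4.1). The same families are exactly those for which the solution is Lipschitz stable under all small changes of the spectrum, and we count their nearby solutions.

The closest structural results come from perturbation theory. Rellich's theorem diagonalizes one-parameter families [10], and Motzkin and Taussky showed that Hermitian pencils with linear eigenvalues commute [11]. With several parameters, Kurdyka and Paunescu obtain analytic diagonalization after blowing up the parameter space [12]. Parusiński and Rond need no blowing up when the discriminant is a monomial times a unit [13]. We do not modify the parameter space, and the discriminant is never of that form under (N) once a multiplicity exceeds two. Realizability of nearby spectra is usually derived from transversality to the isospectral manifold, as in [14]. That is unavailable here, since at a multiple eigenvalue this manifold has codimension greater than $n$.

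Two ideas in the proof have precedents. Lemma 4.2 adapts the argument that simple connectivity of a quotient forces the group to be generated by stabilizers [15, 16]. Lemma 4.4 studies eigenprojections along complex lines, as does the treatment of the Motzkin–Taussky theorem in [10].

Section 2 collects notation and the first consequences of (N). Section 3 introduces the normal form, and Section 4 proves the classification. Section 5 gives examples, including two test problems of [7].

## 2. Preliminaries

From now on, $A$ is any real analytic map from an open subset of $\mathbb R^n$ to the real symmetric matrices of order $n$. We write $A_i=\partial A(c^*)/\partial c_i$ and $\lambda^*=\lambda(c^*)$. A family $\tilde A$ is *similar* to $A$ if $\tilde A=Q^TAQ$ near $c^*$ with $Q$ analytic and orthogonal. The increasing rearrangement of $x\in\mathbb R^n$ is $x^\uparrow$, and $\mathbb R^n_\uparrow=\{x:x=x^\uparrow\}$.

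Let $\nu_1<\dots<\nu_p$ be the distinct entries of $\lambda^*$, with multiplicities $t_1,\dots,t_p$. The index sets $\{i:\lambda_i^*=\nu_j\}$ are called *clusters*. Let $G$ be the group of coordinate permutations fixing $\lambda^*$, so that $|G|=t_1!\cdots t_p!$.

We use the following standard facts.

* **(P1)** The ordered eigenvalue vector is $1$-Lipschitz in the Frobenius norm (Hoffman–Wielandt). Thus $\lambda$ is $L$-Lipschitz near $c^*$ for some $L$. Along a real line, eigenvalues and orthonormal eigenvectors can be chosen analytically (Rellich; see [10]).
* **(P2)** Analytic orthogonal projections that sum to $I$ and commute with $A$ give, by Gram–Schmidt, a similar block diagonal family. In particular, the Riesz projections show that $A$ is similar to
$$M_1\oplus\dots\oplus M_p,\qquad M_j(c^*)=\nu_jI_{t_j}. \tag{2.1}$$
* **(P3)** An analytic function on a connected analytic $d$-manifold is zero if it vanishes on a set of positive Hausdorff measure $\mathcal H^d$.
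* **(P4)** Let $Z\subset\mathbb R^n$ be a finite union of Lipschitz images of subsets of $\mathbb R^d$. If $d+d'<n$, almost every translate of a Lipschitz image of a subset of $\mathbb R^{d'}$ misses $Z$. In particular, if $Z$ is relatively closed in a connected open set and $d\le n-2$, it does not disconnect that set.

### 2.1. Relative generalized Jacobian

On $S$ the map $\lambda$ is analytic. Its Jacobian $J(c)$ has entries $q_i(c)^T\,\partial_jA(c)\,q_i(c)$, where the $q_i(c)$ are unit eigenvectors. As in [4, 7],

$$\partial_{Q|S}f(c^*)=\Big\{\lim_{j\to\infty}J(c^j):\ c^j\in S,\ c^j\to c^*\Big\}.$$

The discriminant is analytic, so $c^*\in\operatorname{cl}S$ implies that $S$ is dense near $c^*$. Since $\|J\|\le L$, condition (N) holds if and only if $S$ is dense in a ball $U$ about $c^*$ and, for some $K$,

$$\|J(c)^{-1}\|\le K\qquad(c\in S\cap U). \tag{2.2}$$

One may replace (2.2) by a positive lower bound for $|\det J|$. Note that (N) then holds at every point of $U$, with the spectrum at that point in place of $\lambda^*$.

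If $\tilde A$ is similar to $A$, then $\|J(c)d\|\le\|\tilde A'(c)d\|_F$ by (P1). Hence (N) implies

$$\tilde A'(c^*)\ \text{is injective.} \tag{2.3}$$

### 2.2. Preliminary results

**Lemma 2.1.** *Assume (N). Let $B$ be a sufficiently small open ball about $\lambda^*$, let $C=B\cap\mathbb R^n_\uparrow$, and let $C^\circ$ be its interior. There is a finite set $\mathcal G$ of $K$-Lipschitz maps $g:C\to U$ such that:*

1. *$\lambda\circ g=\mathrm{id}$ and $g(\lambda^*)=c^*$;*
2. *$V=\bigcup_{g\in\mathcal G}g(C)$ is a connected open neighborhood of $c^*$;*
3. *$S\cap V$ is the disjoint union of the open sets $g(C^\circ)$.*

*Proof.* Let $c^*=0$. Let $U$ and $B$ have radii $\delta$ and $\varepsilon$, with $8K\varepsilon<\delta$. Take $c\in S$ with $\|c\|<\delta/2$ and $\lambda(c)\in C$.

Every segment in the convex set $C^\circ$ that starts at $\lambda(c)$ lifts through $\lambda$ to a path starting at $c$. Indeed, a partial lift has length at most $2K\varepsilon$, so it has a limit in $U$. The limit has simple spectrum, so the lift continues. This gives an analytic right inverse $g$ of $\lambda$ on $C^\circ$. It is $K$-Lipschitz and extends to $C$.

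Two such maps coincide if they agree at one point of $C^\circ$. The sets $g(C^\circ)$ are therefore disjoint. Each has volume at least $L^{-n}\operatorname{vol}C$, so there are finitely many. Let $\mathcal G$ consist of those $g$ with $g(\lambda^*)=0$.

If $c=g(\lambda(c))$, then $\|g(\lambda^*)\|\le(1+KL)\|c\|$. By finiteness, there is $\delta'>0$ such that every $c\in S$ with $\|c\|<\delta'$ equals $g(\lambda(c))$ for some $g\in\mathcal G$. By density, this also holds for $c\notin S$. Now shrink $B$ so that $K\varepsilon<\delta'$. Then

$$V=\{c:\|c\|<\delta',\ \lambda(c)\in B\}, \tag{2.4}$$

which is open. It is connected because each $g(C)$ contains $0$. □

We call the elements of $\mathcal G$ *branches*. By (3), a continuous right inverse of $\lambda$ with values in $V$, defined on $B'\cap\mathbb R^n_\uparrow$ for a ball $B'\subset B$ centered in $C$, is the restriction of a unique branch. Since $\lambda$ is Lipschitz, a branch maps sets of positive $\mathcal H^d$-measure to sets of positive $\mathcal H^d$-measure. We take $B$ so small that coordinates from different clusters never coincide in it.

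**Lemma 2.2.** *Assume (N), and let all $t_j\le2$. Then there is an analytic local diffeomorphism $\mu$ near $c^*$ with $\mu(c^*)=\lambda^*$ and $\mu(c)^\uparrow=\lambda(c)$.*

*Proof.* A block of order two in (2.1) has eigenvalues $m\pm\sqrt{a^2+b^2}$, where $m,a,b$ are analytic and $a(c^*)=b(c^*)=0$. On $S$, the gradient of their difference is $J^T(e_{i+1}-e_i)$ for some $i$, and it is bounded away from zero. So we may suppose that $\nabla a(c^*)\ne0$.

A branch maps the wall $\{x_i=x_{i+1}\}$ into $\{a=b=0\}$. This set therefore has positive $\mathcal H^{n-1}$-measure in every neighborhood of $c^*$. By (P3), $b$ vanishes on the hypersurface $a=0$, so $b=ab_1$ with $b_1$ analytic. The two eigenvalues can be labelled $m\pm a\sqrt{1+b_1^2}$.

Doing this in each block defines $\mu$. Since $|\det\mu'|=|\det J|$ on $S$, the matrix $\mu'(c^*)$ is nonsingular. □

## 3. The arrowhead normal form

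Call $(\alpha,\beta)$ *admissible* if (1.4) holds. For example, $\alpha=\beta>1$ is admissible.

**Definition 3.1.** The family $A$ has an *arrowhead normal form* at $c^*$, with $k\ge0$ arrowheads, if it is similar to

$$\operatorname{diag}(\mu_1,\dots,\mu_{n-3k})\oplus\bigoplus_{j=1}^kT(m_j,u_j,v_j;\alpha_j,\beta_j), \tag{3.1}$$

where all arguments are analytic functions of $c$ and, at $c^*$,

* (a) the $n$ functions $\mu_i,m_j,u_j,v_j$ have independent differentials;
* (b) $u_j=v_j=0$;
* (c) each $(\alpha_j,\beta_j)$ is admissible.

To explain (1.4), fix $\alpha,\beta$ and put $a=\alpha^2+\beta^2$, $b=\alpha^2-\beta^2$ and $\zeta=z-m$. Then

$$\det(zI-T)=\zeta^3-u\zeta^2-(a+1)v^2\zeta+uv^2-bv^3.$$

Up to sign, the Jacobian determinant of the coefficients with respect to $(m,u,v)$ is

$$\det\begin{bmatrix}-3&2u&(a+1)v^2\\-1&0&v^2\\0&-2(a+1)v&2uv-3bv^2\end{bmatrix}=2vD(u,v), \tag{3.2}$$

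where

$$D(u,v)=2u^2-3buv+(a+1)(a-2)v^2.$$

Admissibility says exactly that $D$ is positive definite. It forces $\alpha\beta\ne0$, because otherwise $b^2=a^2$ and (1.4) fails. By strict interlacing, an admissible $T$ has simple eigenvalues whenever $v\neq0$.

**Lemma 3.1.** *If $A$ has an arrowhead normal form at $c^*$, then (N) holds.*

*Proof.* For fixed admissible $(\alpha,\beta)$ and $v\neq0$, the Jacobian determinant of the eigenvalues of $T$ has modulus $2|v|D(u,v)$ divided by the product of the three eigenvalue differences. Comparison with $v=0$ shows that one difference is $O(|v|)$ and the others are $O(|u|+|v|)$. The modulus is thus bounded below, locally uniformly in $(\alpha,\beta)$.

Use the functions in (a) as coordinates, and order the eigenvalues of (3.1) block by block. Where all $v_j\ne0$, this gives an analytic map. Its Jacobian differs by $O(\max_j|v_j|)$ from the bounded block diagonal matrix obtained by freezing the $\alpha_j,\beta_j$. Its determinant is therefore bounded away from zero near $c^*$. In particular, the map is open, so $S$ is dense, and (2.2) follows. □

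The next lemma describes the blocks of order three that we shall meet.

**Lemma 3.2.** *Assume (N). Let $M$ be a direct summand of order three of a family similar to $A$. Suppose that the set where $M$ is a scalar matrix has positive $\mathcal H^{n-2}$-measure in every neighborhood of $c^*$. Then there are analytic functions $p_1,p_2$, vanishing at $c^*$ and with independent differentials there, with the following property.*

*Complete them in any way to analytic coordinates $(p_1,p_2,w)$ centered at $c^*$, and write $(p_1,p_2)=(r\cos\theta,r\sin\theta)$. Then the eigenvalues of $M$ are*

$$\tfrac13\operatorname{tr}M+2r\cos(\psi+2\pi j/3),\qquad j=0,1,2, \tag{3.3}$$

*where $\psi(r,\theta,w)$ is analytic, $\psi_\theta>0$, and*

$$\psi(r,\theta+2\pi,w)=\psi(r,\theta,w)+2\pi\ell/3,\qquad \ell\in\{1,3\}. \tag{3.4}$$

*Moreover, $\ell=1$ if and only if $M$ is similar to a block $T(m,u,v;\alpha,\beta)$ satisfying (b) and (c).*

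*Proof. Step 1: coordinates.* Let $M_0=M-\frac13(\operatorname{tr}M)I$, so that $M_0(c^*)=0$. On $S$, the eigenvalue vector of $M_0$ is locally an orthogonal projection of $\lambda$ onto a plane. Its derivative has two singular values at least $1/K$. By (P1), $M_0'(c^*)$ has rank at least two.

Choose entries $p_1,p_2$ of $M_0$ with independent differentials. By the hypothesis and (P3), $M_0$ vanishes on the manifold $p_1=p_2=0$. Hence

$$M_0=p_1X+p_2Y,$$

where $X,Y$ are analytic, symmetric, traceless and independent at $c^*$. Apply Gram–Schmidt to $X,Y$ and change $p_1,p_2$ accordingly. We may then assume $\operatorname{tr}X^2=\operatorname{tr}Y^2=6$ and $\operatorname{tr}XY=0$.

*Step 2: the angle.* The matrix $X\cos\theta+Y\sin\theta$ has eigenvalues $2\cos(\phi+2\pi j/3)$ for a unique $\phi\in[0,\pi/3]$. Put

$$F(r,\theta,w)=\tfrac12\det(X\cos\theta+Y\sin\theta)=\cos3\phi .$$

This is analytic for small $(r,w)$, including $r\le0$, and $F(-r,\theta+\pi,w)=-F(r,\theta,w)$. By (P1), $\phi$ is Lipschitz in $(r,\theta,w)$.

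For $r>0$, the numbers $(\sqrt6\,r,\phi)$ are polar coordinates of the eigenvalue vector of $M_0$. On $S$, we therefore have $\sqrt6\,r\nabla_c\phi=J^T\eta$ for a unit vector $\eta$. By (2.2), the quantity $\phi_\theta^2+r^2(\phi_r^2+\|\phi_w\|^2)$ is bounded below. The second term is $O(r^2)$, so $|\phi_\theta|$ is bounded below for small $r$. By density and the symmetry of $F$, there is $\kappa>0$ such that

$$F_\theta^2\ge\kappa(1-F^2) \tag{3.5}$$

for all small $(r,w)$. All critical values of $F(r,\cdot,w)$ are thus $\pm1$.

The function $F_0=F(0,\cdot,0)$ is a trigonometric polynomial of degree at most three with $F_0(\theta+\pi)=-F_0(\theta)$. It is not constant, by (3.5). If $1-F_0^2$ vanishes to order $2j$, then $F_0'^2$ vanishes to order $4j-2$, and (3.5) gives $j=1$. So $F_0$ has $2\ell\le6$ critical points, which are nondegenerate and alternate between maxima and minima. The shift by $\pi$ advances each by $\ell$ places and exchanges maxima with minima. Hence $\ell$ is odd.

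By the implicit function theorem, these critical points continue analytically in $(r,w)$, and no others appear. Their values remain $\pm1$. Near each of them, $1\mp F$ is therefore the square of an analytic function with nonzero $\theta$-derivative. It follows that $F=\cos3\psi$, where $\psi$ is analytic, $\psi_\theta>0$, and $\psi$ gains $\pi/3$ between consecutive critical points. This proves (3.3) and (3.4).

*Step 3: the arrowhead.* Let $\theta_0(r,w)$ be one of the maxima. As $r$ takes both signs, the points $(r\cos\theta_0,r\sin\theta_0,w)$ form an analytic hypersurface $\Sigma$ through $c^*$. On $\Sigma$, the matrix $X\cos\theta_0+Y\sin\theta_0$ has eigenvalues $2,-1,-1$. Choose an analytic orthonormal frame on $\Sigma$ that begins with its simple eigenvector, and extend the frame off $\Sigma$. In this frame,

$$M=m_0I+u_0e_1e_1^T+v_0Z,$$

where all terms are analytic and $v_0$ is a defining function of $\Sigma$.

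The plane spanned by $X(c^*),Y(c^*)$ is also spanned by the traceless parts of $e_1e_1^T$ and $Z(c^*)$. Since $\psi_\theta>0$, the double eigenvalue of $e_1e_1^T+sZ(c^*)$ splits at first order in $s$. Thus the lower $2\times2$ block of $Z(c^*)$ has distinct eigenvalues. Diagonalize that block of $Z$ by an analytic rotation fixing $e_1$. Then $v=(M_{22}-M_{33})/2$ is $v_0$ times a unit, and $M=T(m,u,v;\alpha,\beta)$ with (b).

For any such representation, the linear part of $M$ at $c^*$ is the pencil $T(dm,du,dv;\alpha(c^*),\beta(c^*))$. The critical points of $F_0$ are the rays on which $\operatorname{tr}M_0^2$ and $\det M_0$, computed for this pencil, have dependent differentials. By (3.2), these are the rays where $vD(u,v)=0$. Since $D(1,0)=2$, there are exactly two such rays if and only if $D$ is positive definite. □

**Remark 3.1.** If $k\geq1$, the eigenvalues of (3.1) have no labelling that is differentiable at $c^*$. Otherwise the characteristic polynomial of the linear part of each block would split into real linear factors. So would (3.2), which is impossible for definite $D$.

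If $k=0$, order $\mu$ so that $\mu(c^*)=\lambda^*$. Locally on $S$ we have $\lambda=\pi\mu$ with $\pi\in G$, and hence $J^{-1}f=(\mu')^{-1}(\mu-\lambda^*)$. The Newton step for (1.2) is then the classical step for a nonsingular analytic system.

## 4. Analysis of the nonsingularity condition

We first glue the branches into one solution map and determine its symmetry group. We then show that the orbits of this group correspond to analytic blocks of $A$. Condition (N) is assumed in Lemmas 4.1–4.4.

Let $B_1$ be the set of points of $B$ with no three equal coordinates, and let $V_1=\{c\in V:\lambda(c)\in B_1\}$. Both sets are open, and they are connected by (P4) and Lemma 2.1.

**Lemma 4.1.** *There are a $K$-Lipschitz surjection $\Phi:B\to V$ and a subgroup $H\le G$ with the following properties.*

1. *$\lambda(\Phi(x))=x^\uparrow$, and the branches are the maps $\Phi\circ\pi|_C$ with $\pi\in G$.*
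2. *$H=\{h\in G:\Phi\circ h=\Phi\}$ and $|\mathcal G|=|G|/|H|$.*
3. *$H$ acts freely on $B_1$, and $\Phi:B_1\to V_1$ is an analytic local diffeomorphism whose fibers are the $H$-orbits. In particular, it is a covering with deck group $H$.*

*Proof.* The group $G$ is generated by the adjacent transpositions $\sigma_i$ that it contains. Its defining relations are $\sigma_i^2=1$, $\sigma_i\sigma_j=\sigma_j\sigma_i$ for $|i-j|\ge2$, and $(\sigma_i\sigma_{i+1})^3=1$. The stabilizer $G_x$ of $x\in C$ is generated by the $\sigma_i$ fixing $x$ [17]. We construct a right action of $G$ on $\mathcal G$.

Let $g\in\mathcal G$ and $x\in C\cap B_1$, and apply Lemma 2.2 at $g(x)$. The branches that agree with $g$ at $x$ are, near $x$, exactly the maps

$$\mu^{-1}\circ\tau,\qquad\tau\in G_x. \tag{4.1}$$

Let $C_i\subset C$ be the convex set where $x_i=x_{i+1}$ is the only coincidence of coordinates. At each point of $C_i$, exactly one other branch agrees with $g$. By (4.1), that branch is locally constant along $C_i$, hence constant. Denote it by $g\cdot\sigma_i$. It agrees with $g$ on the closure of $C_i$ in $C$.

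These operations are involutions. On the maps (4.1), those with $\sigma_i\in G_x$ act by $\tau\mapsto\tau\sigma_i$. Choosing $x$ with two double coordinates proves the commutation relations.

For the last relation, take $x\in C$ whose only coincidence is $x_i=x_{i+1}=x_{i+2}$. The branch $g$ maps the $(n-2)$-dimensional set of nearby such points into the set where the corresponding block is scalar. So Lemma 3.2 applies at $g(x)$. By (2.3), we may take for $w$ the trace of this block and the other $n-3$ eigenvalues, shifted to vanish at $g(x)$.

Fix small $r>0$ and $w$. The points where $\cos3\psi=\pm1$ divide the $\theta$-circle into $2\ell$ open arcs in $S$. By (3.3), $\lambda$ maps them all onto the same arc of $C^\circ$. They therefore lie on $2\ell$ distinct branches. One of these is $g$, because $r$ and $w$ are functions of the spectrum. Consecutive arcs meet alternately over $C_i$ and $C_{i+1}$. Thus $(\sigma_i\sigma_{i+1})^\ell$ fixes $g$. Since $\ell$ divides $3$, we obtain the action.

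By (4.1), the branches through a point of $V_1$ lie in one orbit and cover a neighborhood of that point. As $V_1$ is connected, the action is transitive. Fix $g_0\in\mathcal G$, let $H$ be its stabilizer, and set

$$\Phi(\pi x)=(g_0\cdot\pi)(x),\qquad x\in C,\ \pi\in G.$$

This is well defined, because $(g\cdot\tau)(x)=g(x)$ for $\tau\in G_x$. It is $K$-Lipschitz on each $\pi C$, hence on $B$. Surjectivity, (1) and (2) follow.

For $x\in C\cap B_1$, label $\mu$ so that $g_0\cdot\pi=\mu^{-1}$ in (4.1). Then $\Phi\circ\pi=\mu^{-1}$ on a full neighborhood of $x$. So $\Phi$ is an analytic local diffeomorphism on $B_1$, and its local injectivity shows that $H$ acts freely there.

Finally, if $\Phi(\pi x)=\Phi(\pi'x)$, then (4.1) gives $g_0\cdot\pi'=g_0\cdot\pi\tau$ with $\tau\in G_x$. The element $\pi'\tau^{-1}\pi^{-1}$ lies in $H$ and maps $\pi x$ to $\pi'x$. □

**Lemma 4.2.** *The group $H$ is generated by a possibly empty set of $3$-cycles with disjoint supports.*

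*Proof.* Every involution in $G$ fixes a point of $B_1$. Since $H$ acts freely there, $|H|$ is odd.

Write $V\setminus V_1=Z_2\cup Z_3$, where $Z_2$ consists of the points with one triple eigenvalue and all others simple, and $Z_3$ is the remainder. By (3.3), $Z_2$ is locally given by $p_1=p_2=0$, so it is a submanifold of codimension two. The set $Z_3$ lies in the image under $\Phi$ of finitely many subspaces of codimension at least three.

Let $h\in H$. Join a point $x$ to $hx$ in $B_1$, so near $\lambda^*$ that the image loop lies in a ball contained in $V$. We may take the loop smooth and span it by a smooth disc in that ball. By (P4) and Sard's theorem, a small generic translate of the disc misses $Z_3$ and is transversal to $Z_2$. It then meets $V\setminus V_1$ in finitely many points. Consequently, $h$ is a product of conjugates of the monodromies of small loops around points of $Z_2$.

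A lift of such a small loop stays near a point $x'$ whose only coincidence is one triple. Its monodromy therefore lies in $G_{x'}$, a symmetric group on three letters. Having odd order, it is trivial or a $3$-cycle. So $H$ is generated by $3$-cycles.

Two $3$-cycles whose supports meet but differ generate an alternating group on four or five letters. Those groups have even order, so this cannot occur in $H$. □

Call $A$ *odd* if $c^*=0$, $A$ has the form (2.1), and $A(c)-A(0)$ is an odd function of $c$. The general case will be reduced to this one. Put $\iota(x)=2\lambda^*-x$, and note that $\iota$ commutes with $G$.

**Lemma 4.3.** *If $A$ is odd, then $\Phi\circ\iota=-\Phi$.*

*Proof.* We have $\lambda(-c)=(\iota\lambda(c))^\uparrow$, so $V=-V$ by (2.4). The map $-\Phi\circ\iota$ therefore restricts to a branch on $C$. By Lemma 4.1 and analytic continuation in $B_1$,

$$-\Phi\circ\iota=\Phi\circ\pi\quad\text{on }B \tag{4.2}$$

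for some $\pi\in G$. Applying (4.2) twice gives $\pi^2\in H$. Since $|H|$ is odd, we may replace $\pi$ by $\pi^{|H|}$ and assume $\pi^2=1$.

If $\pi\ne1$, there is $x\in B\setminus\{\lambda^*\}$ with $\pi x=\iota x$. Then (4.2) gives $\Phi(\pi x)=0$, so $x^\uparrow=\lambda^*$. This is a contradiction. □

**Lemma 4.4.** *If $A$ is odd, it is similar to $\bigoplus_OM_O$, where $O$ runs over the orbits of $H$ in $\{1,\dots,n\}$. For $x$ near $\lambda^*$, the eigenvalues of $M_O(\Phi(x))$ are the $x_i$ with $i\in O$.*

*Proof. Step 1: choice of a direction.* Choose $\xi\in\mathbb R^n$ with distinct entries, so that the entries indexed by each orbit are consecutive in $\xi^\uparrow$. Along some sequence $s\downarrow0$, the vectors $\Phi(\lambda^*+s\xi)/s$ converge to a vector $d$. The segment from $\Phi(\lambda^*+s\xi)$ to $sd$ has length $o(s)$, so it lies in $S$. Lifting it through $\Phi$ gives

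$$sd=\Phi(\lambda^*+s\xi+o(s))$$

along the sequence. By Rellich's theorem, the eigenvalues of $A(sd)$ can therefore be labelled analytically as

$$z(s)=\lambda^*+s\xi+O(s^2).$$

Fix a small $\rho>0$ such that the $z_i(s)$ are distinct for complex $0<|s|\le\rho$. For real $0<s\le\rho$, the paths $\Phi(z(s))$ and $sd$ lie in $S$ and have the same spectrum. They agree at small terms of our sequence, so they coincide. Oddness and the distinctness of the $\xi_i$ give $z(-s)=\iota z(s)$. By Lemma 4.3, $\Phi(z(\pm\rho))=\pm\rho d$.

For small $a\in\mathbb C^n$ and $s$ near the circle $|s|=\rho$, the eigenvalues $z_i(a,s)$ of $A(a+sd)$ remain simple. They and their eigenprojections $P_i(a,s)$ are holomorphic. By continuity from $a=0$, the following statements hold.

* On the circle, $z_i-z_j$ has winding number $1$ if $i\neq j$ lie in the same cluster, and $0$ if they lie in different clusters.
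* For real $a$, we have $\Phi(z(a,\pm\rho))=a\pm\rho d$. Within each cluster, the $z_i(a,\pm\rho)$ are ordered like the $\pm\xi_i$.

*Step 2: real crossings.* By (P4), the segment $a+[-\rho,\rho]d$ lies in $V_1$ for almost every small real $a$. Fix such an $a$. Lift the segment through $\Phi$ to an analytic path $x(s)$ with $x(\rho)=z(a,\rho)$. Then

$$x_i(-\rho)=z_{h(i)}(a,-\rho)$$

for some $h\in H$. The cycles of $h$ have length one or three, and their $\xi$-values do not interlace. Hence $x_i-x_j$ changes sign on $[-\rho,\rho]$ whenever $i,j$ lie in the same cluster but in different cycles. Within a $3$-cycle, at least one difference changes sign, because a $3$-cycle does not reverse the order of all three pairs.

*Step 3: counting branch points.* Consider the normalization of the curve $\det(zI-A(a+sd))=0$ over the disc $|s|\le\rho$. It is a compact bordered Riemann surface whose $n$ boundary circles are the graphs of the $z_i(a,\cdot)$. Let $\mathcal Y$ be a connected component, let $\mathcal I$ index its boundary circles, and put $t=|\mathcal I|$.

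Since $A$ has the form (2.1), $\mathcal I$ lies in one cluster. The real branch $x_i$ joins the circles $i$ and $h(i)$, so $\mathcal I$ is a union of cycles of $h$. Suppose that $k'$ of these have length three and $l'$ have length one. Then $t=3k'+l'$.

The discriminant of the $t$ sheets of $\mathcal Y$ is holomorphic on the disc. By the argument principle, it has $t(t-1)$ zeros, counted with multiplicity. By Step 2, at least $2\big(\binom t2-2k'\big)$ of them are real. So at most $4k'$ are nonreal.

Over the real segment, $\mathcal Y$ is unramified, since its sheets are the analytic functions $x_i$. At any point, the order of the discriminant is at least the total ramification above that point. The total ramification $R$ of $\mathcal Y$ therefore satisfies $R\le4k'$. On the other hand, the Riemann–Hurwitz formula gives $2-2\gamma-t=t-R$, where $\gamma\ge0$ is the genus. Thus

$$6k'+2l'-2=2t-2\le R\le4k'.$$

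Hence $k'+l'=1$, and each component corresponds to a single cycle of $h$.

*Step 4: projections.* Take two components, with index sets $\mathcal I$ and $\mathcal I'$. The resultant of their sheets has $|\mathcal I||\mathcal I'|$ zeros in the disc if they belong to the same cluster, and none otherwise. The sign changes of Step 2 account for all these zeros. So different components have no common eigenvalue over a nonreal $s$, and the Riesz projection of each component is holomorphic off the real axis. By Rellich's theorem, it extends holomorphically across that axis.

Each orbit $O$ is a union of cycles of $h$. Therefore $\sum_{i\in O}P_i(a,s)$ extends holomorphically from the circle to the disc. Its value at $s=0$ is

$$P_O(a)=\frac1{2\pi\mathrm i}\oint_{|s|=\rho}\sum_{i\in O}P_i(a,s)\,\frac{ds}s. \tag{4.3}$$

If $a\in S$, this value is the spectral projection of $A(a)$ for the eigenvalues $x_i(0)$, $i\in O$. Here $a=\Phi(x(0))$, and this set of eigenvalues is the same for all points of the fiber over $a$.

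The integral (4.3) is holomorphic for *all* small complex $a$, and we have identified it for almost all small real $a$. By continuity, the $P_O$ are real analytic orthogonal projections that sum to $I$ and commute with $A$. The assertion about eigenvalues also extends by continuity. Now apply (P2). □

We can now state and prove the classification.

**Theorem 4.1.** *Let $A$ be a real analytic $n$-parameter family of real symmetric matrices of order $n$, for example (1.1), and let $\lambda(c^*)=\lambda^*$. The following are equivalent.*

1. *Condition (N) holds at $c^*$.*
2. *$A$ has an arrowhead normal form at $c^*$.*
3. *There is $K'$ such that, for all $c$ near $c^*$ and all $x\in\mathbb R^n_\uparrow$ near $\lambda^*$, some $c'$ satisfies*
$$\lambda(c')=x,\qquad\|c'-c\|\le K'\|x-\lambda(c)\|.$$

*Suppose that they hold, with $k$ arrowheads. Then $c^*$ has a neighborhood in which, for every strictly increasing $x$ sufficiently near $\lambda^*$, the equation $\lambda(c)=x$ has exactly*

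$$\frac{t_1!\cdots t_p!}{3^k} \tag{4.4}$$

*solutions. In particular, $k$ is determined by $A$ and $c^*$.*

*Proof.* (2)⇒(1) is Lemma 3.1.

(1)⇒(2). First let $A$ be odd. By Lemmas 4.2 and 4.4, it splits into blocks $M_O$ of order one or three. If $|O|=3$, then $M_O(\Phi(x))$ is scalar whenever the three coordinates indexed by $O$ agree. So Lemma 3.2 applies to $M_O$.

Suppose that $\ell=3$. Then (3.3) gives a single-valued analytic eigenvalue of $M_O$ on $\{r>0\}$. Its composition with $\Phi$ is analytic on the connected set $B_1$, after shrinking $B$. It therefore equals one fixed coordinate $x_i$ with $i\in O$. But the composition is $H$-invariant and $x_i$ is not. Hence $\ell=1$, and $M_O$ is similar to an arrowhead satisfying (b) and (c). Property (a) follows from (2.3).

In general, we may assume that $c^*=0$ and that $A$ has the form (2.1). Choose $\nu_0>\nu_p$ and define

$$\hat A(c,s)=\Big(A(0)+\frac{A(sc)-A(0)}s\Big)\oplus(\nu_0+s).$$

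This is an analytic family of order $n+1$ in the $n+1$ parameters $(c,s)$, and it is odd. Near the origin, on the dense set where $s\ne0$ and $sc\in S$, it has the distinct eigenvalues

$$\lambda_i^*+\frac{\lambda_i(sc)-\lambda_i^*}{s}\quad(1\le i\le n),\qquad \nu_0+s.$$

Their Jacobian determinant is $\pm\det J(sc)$. So $\hat A$ satisfies (N) at the origin and has a normal form there.

Each block of this form acts within one eigenspace of $\hat A(0,0)$, since these are the spectral subspaces of the clusters for all small $(c,s)$. Fix a small $s\ne0$ and discard the block $\nu_0+s$. On the $j$th eigenspace, $A(sc)$ is recovered by the map $M\mapsto(1-s)\nu_jI+sM$. This map preserves the form (1.3) and the values of $\alpha,\beta$. At $c=0$ all blocks are scalar, which gives (b). Property (c) persists for small $s$, and (a) again follows from (2.3).

(1)⇒(3). Take a branch $g$ through $c$ and put $c'=g(x)$.

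(3)⇒(1). Taking $c=c^*$ and strictly increasing $x\to\lambda^*$ shows that $c^*\in\operatorname{cl}S$. For $c\in S$ near $c^*$ and any $\eta\in\mathbb R^n$, take $x=\lambda(c)+\varepsilon\eta$ and let $\varepsilon\downarrow0$. A limit point $d$ of $(c'-c)/\varepsilon$ satisfies $J(c)d=\eta$ and $\|d\|\le K'\|\eta\|$. This gives (2.2).

It remains to prove (4.4). By Lemmas 2.1 and 4.1, the number of solutions in $V$ is $|G|/|H|$. Take $B$ small, and let $M$ be a block of any normal form. Analytic continuation in $B_1$ gives

$$\det\big(zI-M(\Phi(x))\big)=\prod_{i\in O}(z-x_i)$$

for a fixed index set $O$, which must be $H$-invariant. If $H$ acted trivially on $O$, these $x_i$ would descend to single-valued analytic eigenvalues on $V_1$. For an arrowhead this is impossible: since $\ell=1$, a loop in $V_1$ that winds once around $\{r=0\}$ permutes the eigenvalues (3.3) cyclically. By Lemma 4.2, $|H|=3^k$. □

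The theorem gives necessary conditions that are easy to test. For an eigenvalue of $A(c^*)$ of multiplicity $t$, let the columns of $E$ be an orthonormal basis of its eigenspace, and put

$$\mathcal L=\operatorname{span}\{E^TA_iE:1\le i\le n\}.$$

**Corollary 4.1.** *Assume (N).*

1. *For a suitable $E$, the space $\mathcal L$ is a block diagonal direct sum of copies of $\mathbb R$ and of spaces $\{T(m,u,v;\alpha,\beta):m,u,v\in\mathbb R\}$ with $(\alpha,\beta)$ admissible. In particular, $\dim\mathcal L=t$.*
2. *If $t\ge2$, then $A(c)$ has a multiple eigenvalue at every point of an analytic hypersurface through $c^*$.*

*Proof.* At $c^*$, the derivative of $Q^TAQ$ differs from $Q^TA'Q$ by a commutator with $Q^TAQ$. That commutator has zero compression to each eigenspace. So (1) follows by differentiating (3.1). For (2), take a hypersurface $v_j=0$ or $\mu_i=\mu_j$. □

**Corollary 4.2.** *Fix $A_1,\dots,A_n$ in (1.1). For almost every $A_0$, condition (N) fails at every point where $A(c)$ has a multiple eigenvalue.*

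*Proof.* The symmetric matrices with a multiple eigenvalue form finitely many manifolds of codimension at least two [18]. By Sard's theorem, (1.1) is transversal to all of them for almost every $A_0$. Their preimage then contains no hypersurface. □

**Remark 4.1.** Theorem 4.1 also covers generalized problems $A(c)y=\lambda M(c)y$ with $M$ symmetric, analytic and positive definite, by passing to $M^{-1/2}AM^{-1/2}$.

## 5. Examples

We first decide (N) for the Toeplitz problem and for the triple eigenvalue problem tested in [7]. Failure of (N) means that the convergence theorems based on it do not apply. It does not mean that the methods diverge.

**Example 5.1.** Let $A(c)$ be the symmetric Toeplitz matrix with first column $c$. We prove the following statement.

*If $A(c^*)$ has an eigenvalue of multiplicity at least three, (N) fails. Otherwise, (N) holds if and only if the single matrix $[q_i^TA_jq_i]$ is nonsingular, where the orthonormal eigenvectors $q_i$ are chosen symmetric or skew-symmetric under reversal.*

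Identify vectors with polynomials of degree less than $n$. We use the known fact that the kernel of a real square Toeplitz matrix of nullity $t\geq1$ has a basis $y,zy,\dots,z^{t-1}y$ for a real polynomial $y$ [19]. In this basis of an eigenspace, the quadratic form of $A(d)$ has entries

$$\frac1{2\pi}\int_0^{2\pi}\Big(d_1+2\sum_{l=1}^{n-1}d_{l+1}\cos l\theta\Big)|y(e^{\mathrm i\theta})|^2\cos\big((i-j)\theta\big)\,d\theta .$$

The functions $|y|^2\cos j\theta$, $0\le j<t$, are independent cosine polynomials of degree less than $n$. So $\mathcal L$ is congruent to the space of all symmetric Toeplitz matrices of order $t$. That space contains the matrices $[\cos((i-j)\omega)]$ for $0\le\omega\le\pi$. They have rank at most two, and any $t$ of them are independent.

Assume (N) and $t\ge3$. Each summand in Corollary 4.1(1) contains exactly one line of rank-one matrices; for an arrowhead it is spanned by $e_1e_1^T$. The matrices of rank at most two therefore lie in finitely many subspaces: the summands themselves, and the planes spanned by two of these lines. One of these subspaces must have dimension at least $t$. This forces $t=3$, with $\mathcal L$ a single arrowhead space. But $\omega=0$ and $\omega=\pi$ give independent matrices of rank one, a contradiction.

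Now let all multiplicities be at most two. Reversal commutes with every $A(c)$. It cannot act as $\pm I$ on a double eigenspace, since the supports of $y$ and $zy$ cannot both be centered. So the symmetric and skew-symmetric blocks of $A(c^*)$ each have simple spectrum, as is well known [20], and their eigenvalues are analytic near $c^*$. Every element of $\partial_{Q|S}f(c^*)$ is then a row permutation of $[q_i^TA_jq_i]$. Finally, $S$ is dense because $A_2$ has simple spectrum.

**Example 5.2.** In the problem of [2] used in [7, Example 5.2], we have $n=8$ and $[b_{ij}]=I+WW^T$, where

$$W^T=\begin{bmatrix}1&1&1&1&1&1&2.5&2\\-1&1&-1&1&-1&1&0.2&-0.2\\-3&-2&-1&1&2&3&0.3&0.3\\-5&-5&5&2&0&0&0.5&0.5\\-6&-17&18&0&1&-1&0.6&0.8\end{bmatrix}.$$

The data are $A_0=0$ and $A_i=b_{ii}e_ie_i^T+\sum_{j<i}b_{ij}(e_ie_j^T+e_je_i^T)$. At $c^*=(1,\dots,1)^T$, the eigenvalue $1$ is triple, with eigenspace $\ker W^T$. The first five rows of $W$ are independent, so $y_6,y_7,y_8$ are coordinates on this space. From

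$$W(33,137,34,-102,36)^T=(88,0,0,0,0,236,90.7,26.6)^T$$

we get $88y_1=-(236y_6+90.7y_7+26.6y_8)$. Using $\sum_jb_{ij}y_j=y_i$, we find

$$\begin{aligned}y^TA_1y&=73y_1^2,& y^TA_6y&=-y_6(11y_6+6y_7+3.8y_8),\\ y^TA_7y&=-y_7(5.99y_7+11.56y_8),& y^TA_8y&=-4.02y_8^2.\end{aligned}$$

The last three forms are independent. In their span, the coefficients of $y_6^2$ and $y_6y_7$ are proportional to $(11,6)$. In the first form they are proportional to $(236,181.4)$. Hence $\dim\mathcal L\ge4>3$, and (N) fails by Corollary 4.1. This solution is not covered by [7, Theorem 4.1].

**Example 5.3.** The family $A(c)=T(c_1,c_2,c_3;2,2)$ satisfies (N) at the triple eigenvalue at $c^*=0$. Every nearby simple spectrum is attained twice, whereas $\operatorname{diag}(c_1,c_2,c_3)$ attains it six times. Direct sums of this family and scalar blocks give affine examples for all multiplicities and all $0\le k\le\sum_j\lfloor t_j/3\rfloor$.

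The splitting need not come from a constant change of basis. For $n\ge4$, take

$$A(c)=\operatorname{diag}(c_1+c_2,c_1,c_1,c_4,\dots,c_n)+c_3Y,\qquad c^*=(0,0,0,4,\dots,n)^T,$$

where $Y$ is symmetric, has leading block $T(0,0,1;2,2)$, and satisfies $Y_{1j}\ne0$ for $j\ge4$. In (P2), choose $Q=I$ on $c_3=0$. The triple block becomes $c_1I+c_2e_1e_1^T+c_3Z(c)$ with $Z(c^*)=T(0,0,1;2,2)$. A rotation fixing $e_1$ brings it to the form (1.3), so (N) holds with $k=1$.

Nevertheless, the $A_i$ have no nontrivial common invariant subspace. Such a subspace or its orthogonal complement would contain $e_1$. It would then contain $e_4,\dots,e_n$ and $e_2+e_3$, and finally $e_2-e_3$.

**Example 5.4.** The first-order test in Corollary 4.1(1) is not sufficient. For

$$A(c)=\begin{bmatrix}c_1&0&c_3\\0&c_2&c_3\\c_3&c_3&1+c_3\end{bmatrix},\qquad c^*=0,$$

both eigenvalues pass it. For $c_3\ne0$, however, $A(c)$ is permutation similar to an unreduced tridiagonal matrix. Near $0$, multiple eigenvalues therefore occur only on the line $c_1=c_2$, $c_3=0$. Condition (N) fails by Corollary 4.1(2).

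## 6. Conclusions

For real symmetric analytic IEPs with as many parameters as eigenvalues, condition (N) is equivalent to a local splitting into scalar blocks and admissible $3\times3$ arrowheads whose diagonal entries are coordinates. Higher multiplicities produce no further blocks. The convergence theorems based on (N) thus cover problems that are smooth after relabelling, together with one type of nonsmooth triple crossing. Each such crossing divides the number of nearby solutions by three. We have not treated families of finite smoothness, or zero singular values in the inverse singular value problem.

## References

1. M. T. Chu, G. H. Golub, *Inverse eigenvalue problems: theory, algorithms, and applications*, Oxford University Press, 2005.
2. S. Friedland, J. Nocedal, M. L. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, *SIAM J. Numer. Anal.*, **24** (1987), 634–667.
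3. A. Shapiro, On the unsolvability of inverse eigenvalues problems almost everywhere, *Linear Algebra Appl.*, **49** (1983), 27–31.
4. D. F. Sun, J. Sun, Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems, *SIAM J. Numer. Anal.*, **40** (2003), 2352–2367.
5. W. P. Shen, C. Li, X. Q. Jin, An inexact Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *Inverse Problems*, **31** (2015), 085007.
6. W. P. Shen, C. Li, X. Q. Jin, An Ulm-like Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *Numer. Math. Theor. Methods Appl.*, **9** (2016), 664–685.
7. W. Ma, Z. Li, Y. Zhang, A two-step Ulm-Chebyshev-like Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, *AIMS Math.*, **9** (2024), 22986–23011.
8. K. Aishima, A quadratically convergent algorithm for inverse eigenvalue problems with multiple eigenvalues, *Linear Algebra Appl.*, **549** (2018), 30–52.
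9. Y. Wang, W. Shen, An extended two-step method for inverse eigenvalue problems with multiple eigenvalues, *Numer. Math. Theor. Methods Appl.*, **16** (2023), 968–992.
10. T. Kato, *Perturbation theory for linear operators*, 2nd ed., Springer, 1976.
11. T. S. Motzkin, O. Taussky, Pairs of matrices with property L, *Trans. Amer. Math. Soc.*, **73** (1952), 108–114.
12. K. Kurdyka, L. Paunescu, Hyperbolic polynomials and multiparameter real-analytic perturbation theory, *Duke Math. J.*, **141** (2008), 123–149.
13. A. Parusiński, G. Rond, Multiparameter perturbation theory of matrices and linear operators, *Trans. Amer. Math. Soc.*, **373** (2020), 2933–2948.
14. S. M. Fallat, H. T. Hall, J. C.-H. Lin, B. L. Shader, The bifurcation lemma for strong properties in the inverse eigenvalue problem of a graph, *Linear Algebra Appl.*, **648** (2022), 70–87.
15. M. A. Armstrong, The fundamental group of the orbit space of a discontinuous group, *Proc. Cambridge Philos. Soc.*, **64** (1968), 299–301.
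16. C. Lange, When is the underlying space of an orbifold a manifold?, *Trans. Amer. Math. Soc.*, **372** (2019), 2799–2828.
17. J. E. Humphreys, *Reflection groups and Coxeter groups*, Cambridge University Press, 1990.
18. J. B. Keller, Multiple eigenvalues, *Linear Algebra Appl.*, **429** (2008), 2209–2220.
19. G. Heinig, K. Rost, *Algebraic methods for Toeplitz-like matrices and operators*, Birkhäuser, 1984.
20. P. Delsarte, Y. Genin, Spectral properties of finite Toeplitz matrices, In: *Mathematical theory of networks and systems*, Springer, 1984, 194–213.
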